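# Proximal Graphical Event Models with Hidden Labels: One Event Stream Determines Its Ancestral Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Event datasets seldom record every type of event that influences them. We show that in a proximal graphical event model (PGEM), the unrecorded structure is generically identifiable in full. For rationally independent windows and almost all rates, the law of the observed labels determines the number of their hidden ancestors, the directed graph on all ancestors, and every window. A single observed label is enough. The graph is unrestricted: hidden labels may lie at any depth, have any number of parents, form cycles and self-loops, and receive feedback from observed labels. The proof reads the graph from the lags at which derivatives of void probabilities jump. As a consequence, Bayesian structure learning from one partially observed trajectory is consistent for almost every PGEM, with no bound on the number of hidden labels.

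## 1 Introduction and Related Work

Event datasets list the times at which events of various types, or *labels*, occur. *Graphical event models* describe them by a directed graph in which the rate of each label depends on the history of its parents [Didelez, 2008, Gunawardana and Meek, 2016]. Bhattacharjya et al. [2018] introduced *proximal graphical event models* (PGEMs), where every edge carries a window and a rate depends only on which parents occurred within their windows. They sought to learn both the parents and the windows from data. Their consistency theorem assumes that all labels are observed, and its proof takes the windows to be correctly learned. They also caution that the learned relationships may misrepresent causal ones.

Hidden labels are a major obstacle to a causal reading. Local independence tests then recover only a Markov equivalence class of marginalized graphs [Mogensen and Hansen, 2020]. With one observed label, such a graph has one node. For linear Hawkes processes, Jin and Huang [2025] identify latent confounders that have suitable observed effects, assuming a common decay function and conditions on the connecting paths. For Glauber dynamics, Gaitonde et al. [2024] recover the subgraph induced on the observed variables. None of these results recovers an unrestricted hidden graph.

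In this paper, we show that the windows of a PGEM reveal its hidden graph. For generic parameters: 1) The observed law determines the windows of all ancestral edges, including edges between hidden labels; 2) It determines the whole directed ancestral graph, up to renaming hidden labels; 3) One growing trajectory suffices to learn both consistently. To our knowledge, this is the first such identifiability theorem for a nonlinear family of graphical event models.

The closest idea is due to Gutkin and Smilansky [2001], who reconstruct a quantum graph with rationally independent edge lengths from singularities at the lengths of its closed walks. We borrow this strategy, but face three new difficulties. A step of a walk may take no time, so many walks share a lag and their contributions could cancel. A window that is already on ignores further events, so some walks leave no trace. Finally, reversing every edge preserves the lags of closed walks, so directions need a separate test. In place of their trace formula, we use an expansion modeled on duality for spin systems [Holley and Stroock, 1979].

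## 2 Notation and Model Formulation

### 2.1 Preliminaries

Let $\mathcal G=(\mathcal L,\mathcal E)$ be a finite directed graph with at most one edge per ordered pair of labels. Loops are allowed. An edge $e:A\to B$ has *tail* $A$ and *head* $B$. When $A\ne B$, its *reverse* $\bar e$ is the edge $B\to A$. Conditions on $\bar e$ are vacuous if there is no reverse.

A nonempty set $\mathcal O\subseteq\mathcal L$ is *observed*, and the other labels are *hidden*. The *level* $r(Y)$ is the distance from $Y$ to $\mathcal O$, ignoring directions. We put $\ell(e)=r(A)+r(B)$.

An edge is *horizontal* if its endpoints have equal levels. Otherwise it is *vertical*, with an upper and a lower endpoint, and it *points up* or *points down*. An *ascent* is a path from $\mathcal O$ whose level increases at every step, again ignoring directions. A *descent* is a reversed ascent. Either may have no steps.

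### 2.2 Partially Observed PGEM Formulation

A PGEM assigns a window $w_e>0$ to each edge. The edge is *off* at time $t$ if its tail has no event in $[t-w_e,t)$, and *on* otherwise. The conditional intensity $\lambda_Y(t)$ equals a parameter $\lambda_{y|\mathbf u}\ge0$, where $\mathbf u$ is the state of the edges into $Y$. Let $W>0$ bound the windows.

The stationary process is obtained by thinning Poisson candidate events. After any period of length $W$ without candidates, all edges are off, so the construction is well defined and ergodic. The *observed law* is the law of its events with labels in $\mathcal O$. Labels with no directed path to $\mathcal O$ do not affect this law. We therefore assume throughout that the graph is *ancestral*, meaning that every label has such a path.

For example, let $X$ have one parent, a hidden Poisson label of rate $\mu$ with window $w$, and let the two rates of $X$ be $a$ and $b$. The covariance density of $X$ at lag $\tau>0$ is
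$$(a-b)^2\big(e^{-\mu(w+\min(\tau,w))}-e^{-2\mu w}\big),$$
which has a kink at $w$. The same law arises from two hidden parents of rate $\mu/2$ and window $w$, if $X$ responds only to whether at least one edge is on. Some parameters must therefore be excluded from any identifiability theorem.

## 3 Learning PGEMs with Hidden Labels

The problem is to recover $\mathcal G$ and its windows from the observed law. Windows are *rationally independent* if they are linearly independent over $\mathbb Q$. Our main result is the following.

**Theorem 1.** *Every ancestral graph has a Borel set of* regular *parameters such that:*

1. *For every rationally independent choice of windows, Lebesgue-almost every choice of rates is regular.*
2. *If two regular PGEMs with the same observed set $\mathcal O$ have the same observed law, then their directed graphs are isomorphic by a map that fixes each observed label and preserves every window.*

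The two models are not assumed to have the same number of labels. We first describe the singularities of the observed law, then use them to recover windows and parent sets, and end with consistency. Proofs are in Section 5.

### 3.1 Singularities of the Observed Law

For each $Y\in\mathcal O$, let $I_Y$ be a finite union of bounded open intervals, which may overlap. The *void probability* is
$$V(I)=\Pr(\text{no }Y\text{ event lies in }I_Y\text{, for every }Y\in\mathcal O).$$

Make the invertible linear change of parameters
$$\lambda_Y(t)=-\sum_{S}c_{Y,S}\,\mathbf 1\{\text{all edges of }S\text{ are off at }t\},\tag{1}$$
where $S$ ranges over sets of edges into $Y$. A *point* consists of a time $s$, a label $Y$ and such a set $S$, called its *mark*. For each $e\in S$, the point *covers* the tail label of $e$ on the interval $(s-w_e,s)$. The set $I_Y$ also covers $Y$. A point is *covered* if its label is covered at its time.

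**Lemma 2.** *Given a monomial $c^\alpha$ of degree $n$, take $n$ points, of which $\alpha_{Y,S}$ have label $Y$ and mark $S$. The Taylor coefficient of $c^\alpha$ in $V(I)$ at $c=0$ is*
$$\frac1{\alpha!}\operatorname{vol}\{(s_1,\dots,s_n):\text{every point is covered}\}.$$

Now let $I_X$ contain an interval with right endpoint $0$, and let $I_{X'}$ contain one with left endpoint $t$. Collect all other endpoints in a vector $x$. Let $J(x)$ be the jump of $\partial_t^{k+1}V$ at $t=\tau$; Lemma 12 shows that it exists. The law has the *singularity* $(X,X',\tau,k)$ if, for some numbers of intervals, $J\ne0$ on a set of $x$ of positive measure.

A *timed walk* of length $k$ is a sequence $(Y_0,s_0),\dots,(Y_k,s_k)$ with $Y_0,Y_k\in\mathcal O$ and $s_0=0$. Each step traverses an edge $e$ either forward, with time increment $0$ or $w_e$, or backward, with increment $0$ or $-w_e$. A step with nonzero increment is *delayed*. The *lag* of the walk is $s_k$.

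**Theorem 3.** *In any PGEM, the singularity $(X,X',\tau,k)$ can occur only if some timed walk from $X$ to $X'$ has lag $\tau$ and length at most $k$.*

For the rest of this subsection, the windows are rationally independent. A lag then has unique integer *coordinates* $v_f$ with $\tau=\sum_fv_fw_f$.

An $N$-fold *train* on $e:A\to B$ consists of $N$ delayed forward steps along $e$. If $A\neq B$, consecutive ones are separated by an undelayed step from $B$ to $A$, called a *return*. Put
$$L_e(N)=\begin{cases}\ell(e)+2N-1,&A\ne B,\\ \ell(e)+N,&A=B.\end{cases}$$

**Lemma 4.** *A timed walk with $v_e=N\ge1$ has length at least $L_e(N)$. If equality holds and $v_{\bar e}=0$, the walk consists of an ascent to $A$, a train on $e$, and a descent from $B$. In that case, if $A\ne B$, every step from $B$ to $A$ is undelayed.*

We prove a converse of Theorem 3 for three kinds of walks.

A *straight test walk* for $e:A\to B$ consists of an ascent $P$ to $A$, an $N$-fold train on $e$, and a descent $Q$ from $B$, subject to the following conditions.

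- **(T1)** Within $P$ and $Q$, no edge is delayed twice, and neither $e$ nor $\bar e$ is delayed.
- **(T2)** If the last step of $P$ is delayed and its edge $g$ has tail $A$, then $w_g<w_e$.
- **(T3)** If $Q$ starts at or visits $A$, its next step, if any, is delayed. If $e$ points up and $Q$ avoids $A$, the first step of $Q$ is delayed.

Every edge has a straight test walk.

A *bent test walk* requires that $e$ point down and that there be a horizontal edge $g:A\to H$ with $H\ne A$ and $w_g<w_e$. Here $P$ is an undelayed ascent to $H$ followed by a delayed backward step along $g$. The train on $e$ and an undelayed descent $Q$ follow.

A *two-cycle walk* requires that $\bar e$ exist. Name the pair so that $A$ is no farther from $\mathcal O$ than $B$ in directed distance, and take a shortest directed path from $A$ to $\mathcal O$. The walk follows this path backward without delay, makes $N$ fully delayed laps of $e,\bar e$, and follows the path forward with all steps delayed.

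**Theorem 5.** *Fix a walk of one of these three kinds. For all sufficiently large $N$ and almost all rates, the observed law has the singularity with the same ends, lag and length as the walk.*

To find directions, we use the fact that a train covers its tail label throughout its duration. A second singularity that needs this label cannot occur in the middle of the train.

Fix a straight test walk for a non-loop $e:A\to B$, with lag $\tau$ and associated jump $J$. Let $R$ be a directed path with $d\ge0$ edges from $B$ to some $Z\in\mathcal O$, avoiding $A$ and meeting $\mathcal O$ only at $Z$. Write $w(R)$ for the sum of its windows. Include two further intervals in $I_Z$: one with right endpoint $y$, where $|y-\tau/2|<1$, and one with left endpoint $t'$. Let $J^*$ be the jump of $\partial_{t'}^{2d+1}J$ at $t'=y+w(R)$.

**Theorem 6.** *For all sufficiently large $N$:*

*(a) For almost all rates and suitable numbers of intervals, $J^*\neq0$ on a set of endpoints of positive measure.*

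*(b) Consider any PGEM obtained by changing edge directions, with windows retained, in which $e$ becomes $B\to A$ and $R$ is unchanged. Whatever its rates, the same functional $J^*$ vanishes for almost all endpoints.*

We call a PGEM **regular** if its windows are rationally independent and the nonvanishing conclusions of Theorems 5 and 6(a) hold for every choice of walk and path, for all sufficiently large $N$.

### 3.2 Learning Windows

In the next three theorems, $\mathcal G$ and $\mathcal G'$ are the graphs of two regular PGEMs with the same observed law. A long train produces singularities along an arithmetic progression, and the common difference is a window.

**Theorem 7.** *The two models have the same set of windows. Matching edges by their windows preserves loops, pairs of reverse edges, and $\ell$. Moreover, any PGEM with this observed law, regular or not, has at least $|\mathcal E|$ edges.*

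### 3.3 Learning Parent Sets

The delayed steps before and after a train show how its edge is attached to the rest of the graph.

**Theorem 8.** *There is a bijection of labels, fixing each observed label, under which matched edges have the same unordered endpoints.*

Theorem 6 then separates parents from children.

**Theorem 9.** *Under this bijection, matched edges have the same direction.*

### 3.4 A Consistent Learning Procedure

Take a prior that gives positive mass to each isomorphism class of ancestral graphs with observed set $\mathcal O$, and a positive density to the windows and rates of each graph.

**Corollary 10.** *For every ancestral graph and almost all of its parameters, the following holds almost surely. Given the observed events of one trajectory on $[0,T]$, the posterior concentrates on the true graph and windows, up to renaming hidden labels, as $T\to\infty$.*

## 4 Conclusions

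We have shown that for generic PGEMs: 1) one event stream determines the windows of all its ancestral edges; 2) it determines its entire directed ancestral graph; 3) both can be learned consistently from a single trajectory.

These results concern structure. We do not prove that the hidden rates are identifiable. As is usual under faithfulness assumptions, uniqueness holds among regular models. We also give no finite-sample bound or efficient algorithm. Deep edges are detected through derivatives of high order, so we expect them to require much more data than shallow ones.

## 5 Supplementary Material

### 5.1 Two Analytic Lemmas

The first lemma applies the standard rule for differentiating the volume of a moving polytope.

A *comparison* is a function $u-u'-a$, where $a\in\mathbb R$ and $u,u'$ are distinct symbols among $0,s_1,\dots,s_n,t$. We identify it with its negative. Let $t$ range over a bounded interval. Let $F(s,t)$ be determined by the signs of $h$ comparisons, satisfy $|F|\le1$, and vanish for $s$ outside a cube of side $b$. Put $f(t)=b^{-n}\int F\,ds$.

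A *chain* of size $m$ at $\tau$ is a sequence of distinct symbols $0,s_{j_1},\dots,s_{j_m},t$, together with one of the comparisons for each consecutive pair. These comparisons must all vanish at some point $(s,\tau)$ of the closed support of $F$. Write each with coefficient $+1$ on the symbol that comes later in the sequence. Let $\Delta F$ be the alternating sum of $F$ over their $2^{m+1}$ sign patterns, with the chain's variables fixed where the comparisons vanish.

**Lemma 11.**

*(a) The function $f$ is piecewise polynomial, and $|f^{(m)}|\le(2h/b)^m$.*

*(b) The derivative $f^{(m)}$ has no jump at $\tau$ unless there is a chain of size at most $m$ at $\tau$.*

*(c) This jump is $b^{-n}$ times a sum of at most $h^m$ integrals over $n-m$ variables. Each integrand is an iterated difference of $F$, bounded by $2^{m+1}$, with the other variables fixed.*

*(d) If no chain at $\tau$ has size less than $m$, the jump is $b^{-n}\sum\int\Delta F$, summed over chains of size $m$.*

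*Proof.* Except at finitely many $t$, the derivative of $\int F\,ds$ is a sum over the distinct comparisons $t-s_j-a$. Each term integrates the difference of $F$ across that hyperplane. Substituting $s_j=t-a$ gives an integral of the same type, with one variable fewer, at most $h$ comparisons, and twice the bound. Induction gives (a) and (c).

After $m$ derivatives, each term has $m$ variables tied to $t$ by a tree of vanishing comparisons. By dominated convergence, the term can jump only if a comparison between this tree and the symbol $0$ vanishes at a point of the support. This gives a chain and proves (b).

Under the hypothesis of (d), the tree must be the chain itself. No comparison between nonconsecutive symbols vanishes, since it would shorten the chain. The $m$ differences and the final jump therefore switch exactly the $m+1$ comparisons of the chain. ∎

**Lemma 12.** *The jumps $J$ and $J^*$ exist. They and $V$ extend analytically in the rates to a neighborhood of the closed nonnegative orthant. Taking these jumps commutes with taking Taylor coefficients at zero rates.*

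*Proof.* Consider rates in $[0,K]$ and thin candidates of rate $K$ per label. Divide time into blocks of length $W$. Condition on the number of candidates of each label in each block, from the last empty block before all the intervals to the block containing their end. Their total number $n$ has a finite exponential moment, and their times are independent and uniform in their blocks.

Given the times, the void probability is a sum over acceptance patterns of products of factors $\lambda/K$ and $1-\lambda/K$. It is thus a polynomial in the rates. For complex rates within $\delta K$ of $[0,K]$, its modulus is at most $(1+2\delta)^n$. It is determined by $O((n+1)^2)$ comparisons, whose constants are zero, windows, interval endpoints or block boundaries.

For fixed $m$, only finitely many $t$ in a bounded interval admit a chain of size at most $m$, over all values of the conditioning. Between these values, every conditional expectation is $C^m$. By Lemma 11(a), its derivatives are bounded by a polynomial in $n$ times $(1+2\delta)^n$. This bound is integrable for small $\delta$. Derivatives and one-sided limits therefore pass through the expectation, uniformly in the complex rates.

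For $J^*$, apply the same argument in $t'$ to the integrals of Lemma 11(c). Uniform convergence gives analyticity, and Cauchy's formula gives the claim about coefficients. Finally, $K$ was arbitrary. ∎

Consequently, a jump vanishes for all rates if all its Taylor coefficients vanish. Otherwise it is nonzero for almost all rates.

### 5.2 Theorem Proofs

#### 5.2.1 Proof for Lemma 2

Extend $V$ to families $I$ indexed by all labels. Applying the compensation formula to the first event that lies in its label's set, and using (1), gives
$$V(I)=1+\sum_{Y,S}c_{Y,S}\int_{I_Y}V(I^{s,S})\,ds.$$
Here $I^{s,S}$ is obtained by restricting $I$ to times before $s$ and adding $(s-w_e,s)$ to the set of the tail of each $e\in S$.

Iterate this identity. Since $0\le V\le1$, the remainder after degree $n$ is $O(|c|^{n+1})$ on the cone of nonnegative rates. The degree $n$ term integrates over times $s_1>\dots>s_n$ such that each point is covered by $I$ or by a point listed before it. A point can only be covered by points at later times, so symmetrizing gives the formula. ∎

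#### 5.2.2 Proof for Theorem 3

Fix a monomial. Let $F=\prod_iC_i$, where $C_i$ indicates that point $i$ is covered. The comparisons that determine $C_i$ are of two kinds:

- $s_j-s_i$ and $s_j-s_i-w_e$, where $e$ is in the mark of $j$ and its tail is the label of $i$;
- comparisons of $s_i$ with the interval endpoints for its label.

For almost every $x$, no entry of $x$ differs from $\tau$ by an integer combination of windows. A chain at $\tau$ must then start from the endpoint $0$. Its points form a timed walk from $X$ to $X'$ with lag $\tau$, whose length is one less than the size of the chain.

If no such walk has length at most $k$, every Taylor coefficient of $J(x)$ vanishes by Lemma 11(b). Lemma 12 gives $J(x)=0$. ∎

We also record the contribution of a shortest chain. Each step has a *head point* and a *tail point*, and its edge lies in the mark of the head point. Call a point *pivotal* if it is the first point, the last point, or the tail point of a step. Call the other chain points *colliders*. An undelayed step is *two-way* if each of its points has in its mark an edge from the other's label.

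**Lemma 13.** *Suppose the windows are rationally independent and a shortest chain has no two-way step. Then, almost everywhere,*
$$\Delta F=\sigma\,\mathbf 1\{\text{pivotal points are uncovered and all other points are covered}\}.\tag{2}$$
*The sign $\sigma=\pm1$ depends only on the lag and on the sequence of edges with their directions of traversal.*

*Proof.* Each comparison of the chain affects just one factor $C_i$, that of a pivotal point. Thus $\Delta F$ factorizes.

Near the chain, a pivotal factor has the form $a\vee z$ or $a\vee z\vee z'$. Here $a$ indicates that the point lies inside a covering interval, and $z,z'$ are switched by the chain's comparisons. The alternating sums in $z$ and $z'$ are $1-a$ and $-(1-a)$, respectively.

Delaying a step moves its tail point to the opposite end of the covering interval, which changes one sign. The number of delayed steps has the parity of $\sum_fv_f$, which is determined by the lag. ∎

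#### 5.2.3 Proof for Lemma 4

Remove $N$ delayed forward steps along $e$. This leaves a piece from $\mathcal O$ to $A$, then $N-1$ middle pieces from $B$ to $A$, and a piece from $B$ to $\mathcal O$. Their lengths are at least $r(A)$, one each (zero for a loop), and $r(B)$. This proves the bound.

With equality, the outer pieces are an ascent and a descent. If $A\ne B$, no piece then contains a step from $A$ to $B$. A delayed step from $B$ to $A$ could not be cancelled, and would contradict $v_e=N$ or $v_{\bar e}=0$. ∎

#### 5.2.4 Proof for Theorem 5

It suffices to find a monomial whose coefficient in $J(x)$ is nonzero for almost every $x$ in a nonempty open set. Lemma 12 and Fubini's theorem then give the claim. We first treat straight and bent test walks.

**Choosing the walk.** Choose one outgoing edge for each hidden label so that following these edges always leads to $\mathcal O$. They form a forest $\mathcal T$. Give its edges weight zero, and give the other edges distinct powers of two as weights.

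Among paths with strictly monotone level between two given labels, the lightest is unique. Indeed, two such paths of equal weight use the same edges outside $\mathcal T$, in positions fixed by their levels. Between those edges, they follow the unique paths in the forest.

If $Q$ starts with a step from $B$ to $A\ne B$, regard that step as one more return. Take all returns along $e$. A *stretch* is a maximal run of undelayed steps in $P$ or $Q$, excluding this extra return. Replace each stretch by the lightest monotone path with the same ends. The result is a test walk with the same ends, lag and length.

**Constructing a configuration.** Place a point at each vertex of this walk. Its mark consists of the edges of the steps for which it is the head point. Put short observed intervals immediately before time $0$ and after time $\tau$.

For large $N$, no pivotal point is covered. To see this, first consider a label $Y\ne A$. The interior $B$-points of a non-loop train are colliders. Hence $Y$ has at most one pivotal point in $P$, at most one in $Q$, and no others. These lie within bounded distance of $0$ and $\tau$, respectively. Every interval covering $Y$ has one of them as an endpoint and is too short to reach the other.

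Now consider $A$. If the train starts at $t_0$, the $A$-points lie at times $t_0+iw_e$. The train's intervals fill $(t_0,t_0+Nw_e)$ except at these times. By (T2), an interval covering $A$ that comes from $P$ lies before $t_0$ or inside the first train interval. By (T3), any further interval from $Q$ lies after the train. None contains an $A$-point.

We next cover the colliders by adding *helper* points. Suppose a collider or helper with label $Y$ at time $s$ is uncovered. Its time differs from those of the pivotal $Y$-points, because the walk repeats no label–time pair and we choose helper times generically.

- If $Y$ is observed, add a short interval around $s$ to $I_Y$.
- If $Y$ is hidden, let $f$ be its outgoing edge in $\mathcal T$. Add a helper with mark $\{f\}$, labeled by the head of $f$, either just after $s$ or just before $s+w_f$.

In the second case, one of the two choices covers no pivotal point. For $Y\ne A$, at most one pivotal $Y$-point is nearby. For $Y=A$, an uncovered time lies outside the open span of the train, so all pivotal $A$-points are on one side of it.

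Repeat the procedure for the helper. It terminates because $\mathcal T$ leads to $\mathcal O$.

Let $c^\alpha$ be the monomial of all these points. The indicator in (2) equals one for this configuration. It remains one under small changes of the helper times and of $x$. We must show that no other chain cancels this contribution.

**All contributing chains follow the same edges.** Suppose first that the test walk is straight. By Lemma 4, no chain is shorter, and every chain of the same size consists of an ascent, a train and a descent.

Each delayed edge of $P$ or $Q$ has coordinate $\pm1$, whose sign tells whether it is crossed upward or downward. Every chain therefore has that delayed step in the same position. An extra return is forced by (T3), or by the final label when $A\in\mathcal O$. So the edges used can differ only within stretches, apart from reading a return along $e$ or $\bar e$.

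Suppose next that the test walk is bent. Cut a competing chain into pieces as in Lemma 4. The piece containing the delayed backward step along $g$ exceeds its minimum length by at least one, and by at least three if it is the last piece. So no chain is shorter, and in a chain of the same size this step lies in the first piece or a middle piece.

If it lies in a middle piece, that piece is $B,H,A$. Its first step is undelayed, because $H$ occurs nowhere else and only $e$ and $g$ have nonzero coordinates. Its $A$-point thus lies $w_g<w_e$ before its $B$-point, which covers it. The comparison for $g$ then has no effect, and $\Delta F=0$. Otherwise the step ends the first piece, the returns are undelayed as in Lemma 4, and again only stretches can differ.

Now count weights. In any remaining chain, each step other than a return uses an occurrence of its edge in a mark, and different steps use different occurrences. The total weight of all marks of $\alpha$ equals the weight of the non-return steps of our walk, since helpers have weight zero.

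Each of our stretches is uniquely lightest. Hence the chain uses exactly our edges, and **all points off the chain have marks contained in $\mathcal T$**. No step within a stretch is two-way, since this argument would apply to both readings of it.

**All contributions have the same sign.** By Lemma 13, only two-way returns remain to be checked. Consider a return from a $B$-point $p$ to an $A$-point $q$ whose mark contains $\bar e$. The mark of $p$ contains $e$.

If $q$ were the head point of the next step, its mark would have two edges. When $e$ is not a loop, no $A$-point of $\alpha$ has such a mark. So $q$ is the last point, or the tail point of a delayed next step. In either case, the next comparison affects only $C_q$.

In the terms of $\Delta F$ where $q$ is earlier than $p$, the point $p$ covers $q$. These terms cancel in pairs across the next comparison. In the remaining terms, $q$ covers $p$. Thus (2) holds with the same sign, except that the requirement to cover $p$ is dropped.

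All contributions have one sign and ours is nonzero. This proves the theorem for test walks.

**Two-cycle walks.** Use the monomial of the walk's own points, marked as above. Only $e$, $\bar e$ and the chosen directed path appear in its marks, and this path avoids $B$. A walk on these edges with the given ends and lag needs $2N$ delayed steps on the two-cycle and two crossings of each path edge. Our walk is therefore the unique shortest one.

It has no two-way steps and no colliders. Successive points of either label on the two-cycle are $w_e+w_{\bar e}$ apart, which exceeds both windows. The intervals from the directed path extend earlier from its first crossing and later from its second. So no point is covered, and Lemma 13 gives a nonzero coefficient. ∎

#### 5.2.5 Proof for Theorem 6

**(a)** Repeat the construction above with $\mathcal T\supseteq R$. Write $B=Y_0,\dots,Y_d=Z$ for the labels on $R$, and let $\rho_j$ be the sum of its first $j$ windows.

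Add the points of an *inner walk*, marked by the same rule. It starts at a generic time $y$, follows $R$ backward without delay, and follows it forward with all steps delayed. Its $Y_j$-points lie at $y$ and $y+\rho_j$, with a single point for $j=0$. All are pivotal. Its intervals covering $Y_j$, including two short observed intervals when $j=d$, lie outside $[y,y+\rho_j]$. Since $R$ avoids $A$ and $N$ is large, neither walk covers a pivotal point of the other.

Only helpers descending from colliders in the middle third of the train can come near $y$. These colliders have label $B$, so their helpers follow $R$, far from $P$ and $Q$. For a collider before $y$, place every helper just after the point it covers. For a collider after $y$, place every helper almost a full window after the point it covers. The resulting points and intervals for $Y_j$ avoid $[y,y+\rho_j]$. Thus all pivotal points of both walks are uncovered, and all other points are covered.

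The added marks have weight zero, so the analysis of chains for $t$ is unchanged. Up to one common sign and a positive constant, the coefficient of $J$ is a sum of integrals of indicators. Each indicator is a condition on the points of the chain, multiplied by $\prod C_i$ over the remaining points. Those points have marks in $\mathcal T$.

Apply Lemma 11 in $t'$ to each integral. For almost all endpoints, a chain at $y+w(R)$ must start from the endpoint $y$. It is therefore a timed walk in $\mathcal T$ from $Z$ to $Z$, shifted by $y$, with lag $w(R)$. The inner walk is the unique shortest such walk, and it has no two-way steps.

The calculation in Lemma 13 shows that all contributions have one sign. Our configuration contributes positive volume for an open set of endpoints. Lemma 12 and Fubini's theorem give (a).

**(b)** Fix any monomial in the reoriented model. Levels have not changed. By Lemmas 4 and 11(d), its coefficient in $J$ is a sum over chains that contain a train on $e$, now with tail $B$. For large $N$, such a train covers $B$ on $[\tau/3,2\tau/3]$, except at finitely many times.

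Each integrand $\Delta F$ is a factor concerning the chain's points, multiplied by $\prod C_i$ over the remaining points. Split its integral according to which remaining $B$-points lie in $[\tau/3,2\tau/3]$. For these points, $C_i=1$ almost everywhere, so we may discard the comparisons used only to determine $C_i$.

For almost all endpoints, a chain for $t'$ of size at most $2d+1$ starts from $y$ and stays within $(2d+1)W$ of it. If $d>0$, it has a delayed step along the first edge of $R$, whose tail is $B$. If $d=0$, it compares a $B$-point with $t'$. In either case, it uses a discarded comparison. So no such chain exists, and Lemmas 11(b) and 12 give $J^*=0$. ∎

#### 5.2.6 Proof for Theorem 7

Fix an edge $e$ of $\mathcal G$. Put $\kappa=1$ if it is a loop and $\kappa=2$ otherwise. By regularity and Theorem 3, there is a constant $a$ such that, for all large $N$, the graph $\mathcal G'$ has a timed walk with lag $Nw_e+a$ and length at most $\kappa N+O(1)$.

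Subtracting consecutive lags shows that $w_e=\sum_fu_fw'_f$ for integers $u_f$. This step does not use regularity of the second model. Rational independence of the windows of $\mathcal G$ therefore gives the last claim of the theorem.

When the second model is regular, these walks have coordinates $Nu+O(1)$, so $\|u\|_1\le\kappa$. If equality holds, all but $O(1)$ steps are the delayed steps counted by $Nu$. A walk enters and leaves each label equally often, apart from its ends. Hence $u$ is then a circulation: its net flow at every label is zero.

For $\kappa=1$, this makes $w_e$ the window of a loop of $\mathcal G'$. By symmetry, the two models have the same loop windows.

For $\kappa=2$, the vector $u$ cannot be supported on loops, by rational independence in $\mathcal G$. Since $w_e>0$, it follows that $w_e=w'_f$ or $w_e=w'_f+w'_{\bar f}$ for some $f$. By symmetry, each $w'_f$ is a sum of one or two windows of $\mathcal G$. The second possibility would thus express $w_e$ as a sum of at least two windows of $\mathcal G$, which is impossible. So the sets of windows agree.

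Applying the circulation argument to two-cycle walks shows that reverse pairs agree. Finally, a straight test walk and Lemma 4 give $\ell'(e)\le\ell(e)$, and symmetry gives equality. ∎

#### 5.2.7 Proof for Theorem 8

Since $\ell$ is preserved, each edge joins the same levels in both graphs. Regularity, Theorem 3 and Lemma 4 give the following rule.

> **Transfer.** For large $N$, a straight test walk for $e$ in either graph yields a walk in the other graph with the same ends and coordinates, consisting of an ascent, a train on $e$, and a descent.

In particular, every edge delayed in $P$ or $Q$ lies on the new ascent or descent. Within one graph, delaying an edge on the ascent and delaying it on the descent give opposite signs to its coordinate.

**Upper endpoints.** Let distinct vertical edges $e,g$ share their upper endpoint in $\mathcal G$. If they are reverses, they also share it in $\mathcal G'$. Otherwise there are two cases.

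- One of them, say $e$, points up. Take a test walk for $e$ whose descent starts with $g$ delayed.
- Both point down. Name them so that $w_g<w_e$, and take a test walk for $e$ whose ascent ends with $g$ delayed.

By transfer, $g$ lies on an ascent or descent attached to $e$ in $\mathcal G'$. The only label at the top level of these paths is the upper endpoint of $e$. So $e$ and $g$ share their upper endpoint in $\mathcal G'$, and the converse holds by symmetry.

Every hidden label is the upper endpoint of some vertical edge. We can therefore identify the labels of the two graphs so that all upper endpoints agree.

**Lower endpoints.** Let $e$ have upper endpoint $D$, and let its lower endpoint be $C$ in $\mathcal G$ and $C'$ in $\mathcal G'$.

If $C$ is observed, take a test walk for $e$ with both ends at $C$. In the transferred walk, the ascent or descent attached to $C'$ has no steps. Hence $C'=C$.

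Otherwise, choose a vertical edge $f$ with upper endpoint $C$, and suppose $C'\ne C$. In $\mathcal G'$, an ascent or descent attached to $C'$ avoids $f$. Thus the coordinate of $f$ can have only one nonzero sign among walks formed by an ascent, a train on $e$, and a descent.

In $\mathcal G$, take a test walk $\gamma$ for $e$ whose descent reaches $C$ and then delays $f$. If $e$ points down in $\mathcal G$, there is also a test walk whose ascent delays $f$ and then crosses $e$ without delay. These two walks give opposite signs to $f$, a contradiction.

Hence $e$ points up in $\mathcal G$, and by symmetry in $\mathcal G'$. It has no reverse, since the reverse would point down and have the same mismatch of lower endpoints.

The transfer of $\gamma$ contains $f$ on its descent. So some edge $g\ne e$ joins $D$ and $C$ in $\mathcal G'$. Take a test walk for $e$ in $\mathcal G'$ whose descent starts with $g$ and $f$, both delayed. It gives $f$ the same sign as $\gamma$ does.

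Transfer this walk back to $\mathcal G$. There $g$ must be the first step of the descent. This step does not reach $C$, because $e$ is the only edge joining $C$ and $D$ in $\mathcal G$. So $f$ lies on the ascent, and its sign is opposite to that in $\gamma$. This contradiction proves $C'=C$.

**Horizontal edges.** Let $e:A\to B$ be horizontal in $\mathcal G$. At level zero, the ends of its test walk identify its endpoints.

At a positive level, take a test walk whose first descending step is delayed. Transfer shows that $B$ is an endpoint of $e$ in $\mathcal G'$. This settles loops.

For $A\ne B$, choose a vertical edge $f$ with upper endpoint $A$. Unless $f$ has tail $A$ and $w_f>w_e$, there is a test walk whose ascent ends with $f$ delayed. Transfer then shows that $A$ is also an endpoint.

In the remaining case, take a bent test walk for $f$ with horizontal edge $e$. By Theorem 3, the graph $\mathcal G'$ has a walk with $v_f=N$ that uses $e$ and has length at most $L_f(N)+1$. Cut it into pieces as in Lemma 4. Each piece is at most one step longer than the difference between the levels of its ends.

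The piece containing $e$ is therefore strictly monotone apart from that step. This step is at level $r(A)$, so it must occur at the upper end of the piece, which is $A$. Hence $A$ is an endpoint of $e$ in $\mathcal G'$. ∎

#### 5.2.8 Proof for Theorem 9

Suppose some edge has different directions in the two graphs. Over all such edges and both graphs, minimize the directed distance from the head to $\mathcal O$. Say the minimum is attained by $e:A\to B$ in $\mathcal G$, and let $R$ be a shortest directed path from $B$ to $\mathcal O$ in $\mathcal G$.

By minimality, every edge of $R$ has the same direction in both graphs. Also, $R$ avoids $A$. Otherwise $A$, which is the head of $e$ in $\mathcal G'$, would give a smaller distance.

By regularity, $J^*$ is nonzero on a set of positive measure in the first model for large $N$. By Theorem 6(b), it vanishes almost everywhere in the second. This contradicts equality of the observed laws. ∎

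#### 5.2.9 Proof for Theorem 1

For fixed windows, regularity imposes countably many conditions. Each holds for almost all rates by Theorems 5 and 6(a), which proves part 1.

The jumps are iterated limits of difference quotients of $V$, so they are jointly Borel in the parameters and endpoints. Being nonzero on a set of endpoints of positive measure is then a Borel condition on the parameters. Hence the regular set is Borel.

Part 2 follows from Theorems 7, 8 and 9. ∎

#### 5.2.10 Proof for Corollary 10

We use the argument of Doob [1949]. By ergodicity, the infinite observed trajectory almost surely determines the vector of void probabilities with rational endpoints. By continuity, this vector determines $V$. It is a Borel function of the parameters.

Let $\mathcal H$ be a Borel set of graph–window pairs that is closed under renaming hidden labels. Consider the vectors produced by regular models in $\mathcal H$ and by regular models outside $\mathcal H$. The proof of Theorem 1 uses the observed law only through $V$, so these are disjoint analytic sets. By Lusin's separation theorem, a Borel set separates them.

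Regular models have prior probability one. Membership in $\mathcal H$ is therefore almost surely a measurable function of the observed trajectory. By martingale convergence, the posterior probability of $\mathcal H$ tends almost surely to its indicator at the true model. Apply this to a countable base of neighborhoods of graph–window pairs, and use Fubini's theorem and the positivity of the prior. ∎
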